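# An Elementary Proof of the VertiSync Throughput Theorem for On-Demand Urban Air Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** VertiSync is a policy of Pooladsanj, Savla and Ioannou that schedules an Urban Air Mobility (UAM) fleet in cycles. Their main theorem states that, under a symmetry assumption and a lower bound on the fleet size, it can keep the expected queues bounded for every Bernoulli demand strictly below a mixture of safe takeoff rates. We give an elementary proof with the same symmetry assumption, fleet bound and demand region. We make three conventions of the original analysis explicit: timetables repeat with the takeoff separation, recharging may begin on landing, and the planning horizon is tight up to a constant. One union bound replaces the Markov chain and Lyapunov analysis. We also show that the fleet bound can fail if recharging is delayed or the symmetry assumption is weakened, and we give sufficient conditions for those variants.

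## I. Introduction

An on-demand air service must carry unpredictable traffic with a finite fleet, shared airspace and few landing pads. Its capacity is measured by throughput, the limit of the demands for which the backlog of requests stays bounded. Pooladsanj, Savla and Ioannou [1] characterized the throughput of a policy called VertiSync, which repeatedly collects the outstanding requests and serves them as a batch. This paper simplifies the proof of their main result.

Batch policies are well known in queueing theory. VertiSync draws on Armony and Bambos [2], and related schemes appear in work on dynamic frame sizing [3] and reconfiguration delays [4]. The closest general result is that of Georgiadis et al. [5], who relate stability, in the sense of tightness, to the time needed to evacuate a batch. A later version of VertiSync [6] has different recharging constraints and a reversibility assumption. We do not treat that version.

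The proof in [1] first bounds the length of a cycle by running safe timetables one after another. We keep that idea. It then builds a Markov chain at the cycle starts, obtains a drift for the squared cycle length from the strong law of large numbers and Fatou's lemma, and applies the Foster–Lyapunov criterion. We use none of these tools. Instead, we look back from a fixed time to the most recent cycle that was at least as long as its predecessor. If that cycle has large length $h$, then it began within the last $h^2$ steps, just after an unusually busy window of $h$ steps. This is exponentially unlikely.

Looking backward from a fixed time is a classical device [7], and sizing a fleet as round-trip time divided by headway is standard in transit planning. We know of no earlier use of the particular look-back rule above. Our contributions are:

1. A proof of [1, Theorem 1], under the three conventions listed in the abstract, whose only probabilistic input is a binomial tail bound. It controls the queues directly at every time.
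2. A direct count showing that the fleet in that theorem suffices, including turnaround and waiting times.
3. Counterexamples and sufficient conditions for two variants of the model.

Section II gives the model and Section III the policy and theorems. Section IV treats the variants, and Section V concludes. The main proof is Appendix I.

## II. Problem Formulation

### A. UAM Network Structure

The network is a finite directed graph with $V$ vertiports, and vertiport $v$ has $N_v\ge1$ vertipads. Each vertiport has one link reserved for its takeoffs and a separate link reserved for its landings. There are $P$ Origin-Destination (O-D) pairs. Each has one route, a simple path that meets vertiports only at its ends. Any vertiport can be reached from any other by a sequence of routes. We write $\bar p$ for the pair opposite to $p$.

Route $p$ consists of $S_p$ *slots*. The first and last are its vertiports, and the others are *airborne* slots. Routes share their slots on common links and nodes. Let $S$ be the number of distinct slots, so that $S-V$ of them are airborne.

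### B. Operational Constraints

There are $A$ identical aircraft, and parking is unrestricted. One time step lasts $\tau_c$ minutes, and the takeoff separation $\tau$ is $\kappa=\tau/\tau_c\in\mathbb N$ steps. A flight is released only if it can be completed under the following rules.

- **(C1)** A flying aircraft advances one slot per step. In each step, an airborne slot holds at most one aircraft and a vertiport has at most one takeoff.
- **(C2)** Vertiport $v$ has at most $N_v$ takeoffs in any $\kappa$ consecutive steps. Its takeoffs in any step and its landings in the preceding $\kappa-1$ steps total at most $N_v$.
- **(C3)** An aircraft spends at least $\kappa$ steps on the ground between flights. A flight on $p$ uses energy $E_p>0$, which is at most the battery capacity. Recharging supplies up to $E_{\rm inc}$ per step.

Put $e_p=E_p/E_{\rm inc}$. The proof in [1] allows $e_p$ steps for recharging and no delay before it. Accordingly, we let recharging begin on landing, so a ground stay of $\max\{\kappa,e_p\}$ steps prepares an aircraft for route $p$. Constraint (3d) of [1], read literally, does impose a delay. Section IV treats that reading.

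### C. Demand and Performance Metric

Requests for pair $p$ arrive at steps $1,2,\dots$ as an i.i.d. Bernoulli process of rate $\lambda_p$. Let $a_p(s,t]$ count the arrivals in $(s,t]$. A takeoff on $p$ carries one request or flies empty. Let $Q_p(t)$ be the number of requests waiting at time $t$, with $Q(0)$ fixed and arbitrary. The network is *under-saturated* if $\limsup_{t\to\infty}\mathbb E[Q_p(t)]<\infty$ for every $p$.

## III. Network-Wide Scheduling

### A. VertiSync Policy

**Definition 1 (VertiSync [1]).** Cycle $k$ starts at time $t_k$, with $t_1=0$, and serves exactly the requests waiting at that time. Among the feasible schedules that serve them within a horizon of $M_k$ steps, the planner selects one of least total flight time. The cycle ends when the last of these requests takes off. A cycle with no requests lasts one step.

The cycle lengths $T_k=t_{k+1}-t_k$ are thus integers with $1\le T_k\le M_k$, and
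$$Q_p(t_{k+1})=a_p(t_k,t_{k+1}].\tag{1}$$

### B. VertiSync Throughput

A *line* is a takeoff on one route, repeated every $\kappa$ steps. A *timetable* is a collection of lines that obeys (C1) and (C2). Its rate vector $r$ has $\kappa r_p$ equal to the number of lines on $p$, so $r_p\le1$. Deleting lines from a timetable leaves a timetable.

The *service vectors* $R^1,\dots,R^R$ are the nonzero rate vectors. This formalizes the description in [1], where service rates are multiples of $1/\kappa$ and the example schedules have period $\tau$.

The horizon is left open in [1]. It must be restricted, because the objective does not penalize idling. Let $M_k^*\ge1$ be the shortest feasible horizon, and let
$$\Phi(Q)=\min\Big\{\sum_iK_i:\ K_i\ge0,\ \sum_iK_iR^i\ge Q\Big\}.$$
We call the horizons *tight* if, for some constant $B\ge0$,
$$M_k^*\le M_k\le\max\{M_k^*,\Phi(Q(t_k))\}+B.\tag{2}$$
This covers the choice $M_k=M_k^*$. It also covers the bound "$\Phi$ plus a constant" that the proof in [1] uses for the cycle length. Neither choice requires knowledge of $\lambda$.

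**Assumption 1 (symmetry [1]).** For each service vector $R^i$ there is a service vector $R^j$ with $R^j_p=R^j_{\bar p}=R^i_p$ whenever $R^i_p>0$.

**Theorem 1 ([1, Theorem 1]).** *In the model of Section II, suppose that Assumption 1 holds and*
$$A\ \ge\ S+\sum_p\max_i\lceil e_pR^i_p\rceil.\tag{3}$$
*Then VertiSync with tight horizons satisfies $\sup_t\mathbb E[Q_p(t)]<\infty$ for every $p$ and every demand in*
$$D^\circ=\Big\{\lambda:\ \lambda<\sum_ix_iR^i\ \text{ for some } x_i\ge0 \text{ with }\sum_ix_i\le1\Big\},$$
*where the inequality is component-wise. In particular, the network is under-saturated.*

*Proof.* See Appendix I. ∎

**Remark 1.** The proof does not depend on how the planner breaks ties, and it does not use independence between O-D pairs. It also gives exponential tails for the queues, uniformly in time; see (6) and (7).

### C. Fundamental Limit on Throughput

For completeness we include the converse. Its proof in [1] models a safe-by-construction policy as one that follows a single timetable at a time, for whole periods. We adopt the same convention.

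**Theorem 2 ([1, Theorem 2]).** *Suppose that a policy follows at most one timetable in each successive block of $\kappa$ steps and keeps the network under-saturated. Then $\lambda\in D$, where $D$ is defined as $D^\circ$ with $\le$ in place of $<$.*

*Proof.* See Appendix II. ∎

## IV. Variants of the Model

We consider two changes to the model.

- *Delayed recharging.* No energy is gained in the $\kappa-1$ steps after a landing, as in the literal form of constraint (3d) of [1].
- *Weak symmetry.* Every service vector is merely dominated by a service vector $r$ with $r_p=r_{\bar p}$ for all $p$.

The second is of interest because Assumption 1 is restrictive. For $\kappa\ge2$ it forces every route to have a single-pad end, as Appendix I shows. Either change can make (3) insufficient for every policy.

**Example 1 (delayed recharging).** Take a hub $0$ with three pads and vertiports $v=1,2,3$ with one pad each. The six routes are $0\to x\to v$ and $v\to y\to0$, where $x,y$ are intermediate nodes and each link takes one step. Let $\kappa=3$ and $e_p=3$.

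By (C2), no rate exceeds $1/3$. Rate $1/3$ is attained on all routes at once by leaving $0$ for $v$ at steps $v \bmod 3$ and leaving $v$ at steps $(v+2)\bmod 3$. So Assumption 1 holds, the demand $\lambda_p\equiv0.3$ lies in $D^\circ$, and (3) permits $A=12$.

Each flight, however, costs two steps of flying, two of delay and, on average, three of recharging. The long-run takeoff rate is therefore at most $12/7$, which is below the total demand $1.8$.

**Example 2 (weak symmetry).** Join two vertiports, each with $\kappa=10$ pads, by two opposite routes with one airborne slot each, and let $e_p=1$. The service vector $(1,1)$ dominates all others, and (3) permits $A=6$. Each aircraft takes off at most once in $12$ steps, so the total rate is at most $1/2$ rather than $2$.

The proof of Theorem 1 extends to these variants with a different fleet count.

**Theorem 3.** *With tight horizons, and whether or not recharging is delayed, the conclusion of Theorem 1 holds in each of the following cases.*

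*(a) Weak symmetry holds, and (3) holds with $S$ replaced by $S-V+2\sum_vN_v$.*

*(b) Assumption 1 and (3) hold, and every takeoff link and landing link has at least two slots strictly between its endpoints.*

*Proof.* See Appendix III. ∎

## V. Conclusion

Under the stated conventions, the throughput guarantee of VertiSync follows from a count of aircraft, a linear bound on the cycle length, and a union bound. The last step uses only the batch relation (1) and the linear bound, so it applies to other batch policies with these two properties. We have not determined the smallest sufficient fleet under weak symmetry.

## Appendix I. Proof of Theorem 1

**Step 1: for each $i$, the fleet can fly a timetable with rates at least $R^i$.**

Take a timetable for the vector $R^j$ of Assumption 1, and delete its lines on the pairs with $R^i_p=R^i_{\bar p}=0$. The resulting rates satisfy $r\ge R^i$ and $r_p=r_{\bar p}$. Group the lines into $n$ *shuttles*, each consisting of two opposite lines. A shuttle whose round trip takes $m\kappa$ steps is flown by $m$ aircraft that follow the same itinerary $\kappa$ steps apart. It therefore suffices to add up the round-trip times.

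If $\kappa\ge2$, every route has a single-pad end. Otherwise, two lines on that route alone would form a timetable. Applying Assumption 1 and deleting a line would give a service vector with rates $2/\kappa$ on $p$ and $1/\kappa$ on $\bar p$. Assumption 1 fails for such a vector, since it would require $R^j_{\bar p}$ to equal both numbers. By (C2), a single-pad end belongs to only one shuttle, and its takeoffs occur at the same steps as its landings.

Thus each route in use has $r_p=1/\kappa$, which also holds when $\kappa=1$. Before a flight on $p$, allow a ground stay of $\kappa\lceil e_pr_p\rceil\ge\max\{\kappa,e_p\}$ steps, and then wait for the line. The stay is a multiple of $\kappa$, so there is no wait at the single-pad end. The wait at the other end is at most $\kappa-1$. (For $\kappa=1$ there is no wait at all.) The round-trip times therefore total at most
$$\sum_{p:\,r_p>0}(S_p-1)+n(\kappa-1)+\kappa\sum_p\lceil e_pr_p\rceil.\tag{4}$$

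The first sum counts the visits to slots in one period, landings excluded. By (C1), each slot receives at most $\kappa$ of these visits. If $\kappa\ge2$, the $n$ single-pad ends receive only one each. So the first sum is at most $\kappa S-n(\kappa-1)$. Dividing (4) by $\kappa$ shows that $S+\sum_p\lceil e_pr_p\rceil\le A$ aircraft suffice.

**Step 2: the cycle length is at most linear in the backlog.**

Fix $\lambda\in D^\circ$ and choose $\mu=\sum_ix_iR^i>\lambda$ as in its definition. Then $0<\mu_p\le1$ for all $p$. Put $L=\max_pQ_p(t_k)/\mu_p$.

From any state, the fleet can be readied for any timetable of Step 1 within a constant number $G$ of steps. To do so, let all flights land, move the aircraft one at a time to their starting vertiports, recharging as needed, and let the pads clear.

For $i=1,\dots,R$ in turn, ready the fleet and run the $i$-th timetable for $\lceil x_iL/\kappa\rceil$ periods. This gives at least $\mu_pL\ge Q_p(t_k)$ takeoffs on each route $p$, so $M_k^*\le L+R(G+\kappa)$. Taking $K_i=x_iL$ also gives $\Phi(Q(t_k))\le L$. By (2), with $C=R(G+\kappa)+B$,
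$$T_k\le\max_p\frac{Q_p(t_k)}{\mu_p}+C\qquad\text{for every }k.\tag{5}$$

**Step 3: a union bound.**

Fix $t$ and let $t_k\le t<t_{k+1}$. Let $j\le k$ be the smallest index such that
$$T_j>T_{j+1}>\dots>T_k,$$
and put $H=T_j$. Then either $j=1$ or $T_{j-1}\le H$. A request waiting at time $t$ was either present initially or arrived in cycle $k-1$ or $k$. Neither cycle is longer than $H$, so
$$Q_p(t)\le Q_p(0)+2H.\tag{6}$$

Let $\varepsilon=\min_p(\mu_p-\lambda_p)>0$ and $h_0=\max\{2C/\varepsilon,\ C+\max_pQ_p(0)/\mu_p\}$. Suppose that $H=h>h_0$. Then $j\ge2$, because $T_1\le h_0$ by (5). Cycles $j,\dots,k$ have distinct lengths in $\{1,\dots,h\}$, so
$$t-h^2<t_j\le t.$$
Moreover, $T_{j-1}\le h$, together with (1) and (5), gives a pair $p$ with
$$a_p(t_j-h,t_j]\ \ge\ Q_p(t_j)\ \ge\ \mu_p(h-C)\ \ge\ (\lambda_p+\varepsilon/2)h.$$

Hence $H=h$ implies one of the $Ph^2$ events
$$a_p(s-h,s]\ge(\lambda_p+\varepsilon/2)h,\qquad p\text{ an O-D pair},\quad t-h^2<s\le t.$$
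Each event concerns a fixed window containing at most $h$ Bernoulli trials. Hoeffding's inequality [8] states that $\Pr(\mathrm{Bin}(h,q)\ge(q+\delta)h)\le e^{-2\delta^2h}$ for $\delta>0$. Therefore
$$\Pr(H=h)\le Ph^2e^{-\varepsilon^2h/2}\qquad(h>h_0).\tag{7}$$
Combining (6) and (7),
$$\mathbb E[Q_p(t)]\le Q_p(0)+2h_0+2P\sum_{h\ge1}h^3e^{-\varepsilon^2h/2}.$$
The right-hand side is finite and does not depend on $t$. ∎

## Appendix II. Proof of Theorem 2

The set $D$ is closed and convex. When $t$ is a multiple of $\kappa$, the vector of requests served by time $t$, divided by $t$, lies in $D$. So does its expectation, which equals $\lambda+(Q(0)-\mathbb E[Q(t)])/t$. Under-saturation makes this converge to $\lambda$, so $\lambda\in D$. ∎

## Appendix III. Proof of Theorem 3

Only the count in Step 1 changes. Take a timetable with symmetric rates $r\ge R^i$ and group its lines into $n$ shuttles. Under either recharging rule, a stay of $\kappa-1+\lceil e_p\rceil$ steps prepares an aircraft for route $p$. It then waits at most $\kappa-1$ steps for its line. Adding the round-trip times, the number of aircraft needed is at most
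$$F=\sum_pr_p\big[(S_p-2)+(2\kappa-1)+\lceil e_p\rceil\big].$$

(a) By (C1), $\sum_pr_p(S_p-2)\le S-V$. By (C2), $\sum_p\kappa r_p\le\sum_vN_v$. Since $\lceil e_p\rceil-1\le e_p$, we get $F\le S-V+2\sum_vN_v+\sum_pe_pr_p\le A$.

(b) As in Step 1, there are $2n$ routes in use, each of rate $1/\kappa$. By (C1), $2n\le\kappa V$. If $\kappa\ge2$, the two links at the single-pad end of a shuttle contain four airborne slots that only this shuttle visits, each once per period. So for every $\kappa$,
$$\sum_{p:\,r_p>0}(S_p-2)\le\kappa(S-V)-4n(\kappa-1).$$
Using $\lceil e_p\rceil\le\kappa\lceil e_p/\kappa\rceil$, we obtain
$$\kappa F\le\kappa(S-V)+2n+\kappa\sum_p\lceil e_pr_p\rceil\le\kappa A.$$

In both cases, Steps 2 and 3 apply unchanged. ∎
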